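# Recovered Robustness for Network Systems: Order Thresholds for the Complementary Design Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the complementary approach of Li, Jiao and Chen to $H_2$ and $H_\infty$ consensus, in which a residual-driven inner loop is added to a consensus protocol fixed beforehand. We ask what order a linear time-invariant inner loop needs, in the worst case, to come within a finite factor of the best $H_\infty$ level that such loops can reach. Let the agents be identical and of order $n$, and let the connected undirected graph have $m$ distinct nonzero Laplacian eigenvalues. For arbitrary stabilizing first steps and even $n$, the answer is exactly $n(m+1)-1$ on every graph. This order guarantees the factor $\sqrt m$, and one state fewer guarantees no finite factor. On a path of $N$ agents, each agent may thus need $nN-1$ states. For first steps given by the original linear matrix inequalities (LMIs), and agents with at most $p\le n$ inputs, the answer lies between $n(k+1)-k(k+1)/2$ and $n(k+1)-k$, where $k=\min\{m,p\}$. In particular, for $n\ge2$ no design method for the original inner loop of order $n$ has bounded conservatism.

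**Index Terms.** Robust control, consensus, distributed control, $H_\infty$ control, controller order, performance limitations.

## I. Introduction

Performance and complexity are two basic measures of a feedback design. For a single plant, $H_\infty$ theory reconciles them: any achievable level can be reached by a controller with no more states than the plant [1], [2]. For a network, one would like the order of each local controller to depend on the agent alone, and not on the number of agents.

Many $H_2$ and $H_\infty$ consensus protocols have this property [3]–[5]. The performance lost through local or relative information was studied in [6]–[8], where the restriction is on what a controller can measure rather than on its order. Outside the network setting, stable compensators may need arbitrarily high order [9], and so may exactly optimal mixed $H_2/H_\infty$ controllers [10].

Building on [11], [12], Li, Jiao and Chen [13] proposed a two-step complementary design for networks. The first step fixes an observer-based protocol for $H_2$ consensus. The second step gives every agent a filter $Q(s)$, called the inner loop, which is driven by the observer residual and supplies $H_\infty$ robustness. In [13], $Q$ has the order $n$ of the agent, and the extra states are regarded as a minor cost. For a single plant this view is justified, since a filter of order $2n$ reproduces any stabilizing controller of order $n$ [14, Proposition 2]. In a network, however, one filter has to serve all Laplacian modes.

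The objective of this paper is to find the order that the inner loop needs once the first step is fixed. We ask only that the $H_\infty$ norm be within some finite factor of the best value over linear time-invariant inner loops of all orders. Let $m$ be the number of distinct nonzero Laplacian eigenvalues of a connected undirected graph. We treat two classes of first steps.

- For arbitrary stabilizing first steps and even $n$, the worst-case order is exactly $n(m+1)-1$. The lower bound uses lightly damped single-input single-output loops. On odd rings it applies to each agent even if the agents use different filters. If residuals are exchanged over $r$ hops, the order $n(m-r-1)$ is still needed.
- For the LMI-based first step of [13] and at most $p\le n$ inputs, the worst-case order lies between $n(k+1)-k(k+1)/2$ and $n(k+1)-k$, with $k=\min\{m,p\}$. It is then bounded independently of the network size, but it can be quadratic in $n$.

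We also show that the order $2n$ suffices if the first step may be retuned. The large orders are therefore the cost of keeping the two steps independent.

The upper bounds rely on reduced-order $H_\infty$ synthesis [1], [2], [15]. The first lower bound uses a phenomenon known from rational interpolation [16]: when data admit an interpolant of low degree, every other interpolant has high degree. We are not aware of an earlier graph-dependent lower bound on the order of the inner loop.

Section II collects preliminaries, and Section III formulates the problem. The order thresholds are derived in Section IV. Section V gives an example, and Section VI concludes the paper.

## II. Mathematical Preliminaries

### A. Notations

Transfer matrices are real rational. They are called stable if they are proper and have all poles in $\operatorname{Re}s<0$, and their order is their McMillan degree. A proper row or column of order at most $d$ can be written as $\varphi/\psi$, where $\psi$ is a scalar polynomial whose roots are the poles, and $\varphi,\psi$ have degree at most $d$. We call $(\varphi,\psi)$ *normalized* if its joint coefficient vector has unit length. The vector of ones is $\mathbf 1$, and $K,K_1,K_2$ denote positive constants.

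### B. Graph Theory

Throughout, $\mathcal G$ is a connected undirected graph on $N\ge2$ nodes, with adjacency matrix $[a_{ij}]$ and Laplacian $\mathcal L$. The eigenvalues of $\mathcal L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Let $\Lambda$ be the set of distinct nonzero eigenvalues, $m=|\Lambda|$, and $\kappa=\lambda_N/\lambda_2$. A path has $m=N-1$. A ring with odd $N$ has $m=(N-1)/2$, and all its nonzero eigenvalues are double.

### C. Results on $H_\infty$ Synthesis

Consider a plant of order $\bar n$,
$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1x,\qquad y=C_2x+D_1w. \tag{1}$$
A controller *achieves* $\gamma$ if it is internally stabilizing and the $H_\infty$ norm from $w$ to $z$ is less than $\gamma$.

**Lemma 1** ([1], [2]). A controller of order at most $d$ achieves $\gamma$ if and only if there exist $X>0$ and $Y>0$ such that

i) $AX+XA^T+\gamma^{-1}(XC_1^TC_1X+B_1B_1^T)$ is negative definite on $\ker B_2^T$;

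ii) $\begin{bmatrix}A^TY+YA+\gamma^{-1}C_1^TC_1&YB_1\\B_1^TY&-\gamma I\end{bmatrix}$ is negative definite on $\ker\,[C_2\ \ D_1]$;

iii) $X-Y^{-1}\ge0$ and $\operatorname{rank}(X-Y^{-1})\le d$.

The next lemma is a special case of [15]. We include its short proof.

**Lemma 2.** Let $B_2$ have full column rank $p$. If some controller achieves $\gamma$ for (1), then so does one of order at most $\bar n-p$.

*Proof.* Take $X,Y$ from Lemma 1. Since i) is strict, we may enlarge $X$ slightly so that $S=X-Y^{-1}>0$. Let $X'=X-B_2(B_2^TS^{-1}B_2)^{-1}B_2^T$. Then $X'v=Xv$ for $v\in\ker B_2^T$, so $X'$ satisfies i). Moreover, $X'-Y^{-1}$ is positive semidefinite of rank $\bar n-p$. ∎

## III. Formulation of the Inner-Loop Order Problem

As in [13], the agents and their performance outputs are
$$\begin{aligned}\dot x_i&=Ax_i+B_0w_{0i}+B_1w_i+B_2u_i,\\ y_i&=C_2x_i+D_0w_{0i}+D_1w_i,\qquad z_i=\frac1N\sum_{j=1}^NC_1(x_i-x_j),\end{aligned}\tag{2}$$
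where $x_i\in\mathbf R^n$, $w_{0i}$ is white noise, and $w_i$ is a disturbance. We keep the assumptions of [13] that $B_2$ has full column rank, $D_0B_0^T=0$ and $D_0D_0^T=I$. The complementary protocol is
$$\begin{aligned}\dot v_i&=(A-GC_2)v_i+\sum_{j}a_{ij}\big(B_2(u_i-u_j)+G(y_i-y_j)\big),\\ f_i&=C_2v_i-\sum_ja_{ij}(y_i-y_j),\\ u_i&=Fv_i+u_{\infty i},\qquad u_{\infty i}=Q(s)f_i.\end{aligned}\tag{3}$$
The first step chooses $(F,G)$, and the second step chooses a stable $Q$.

An *instance* on $\mathcal G$ consists of an agent and gains $(F,G)$ such that $A-GC_2$ and all $A_\lambda=A+\lambda B_2F$, $\lambda\in\Lambda$, are Hurwitz. It is an *LMI instance* if there exist $P>0$, $X>0$, $\tau>0$ and $c\ge\tau/(2\lambda_2)$ such that $F=-cB_2^TP$, $G=XC_2^T$, and
$$A^TP+PA-\tau PB_2B_2^TP+C_1^TC_1<0,\tag{4}$$
$$AX+XA^T-XC_2^TC_2X+B_0B_0^T<0.\tag{5}$$
These are the first steps given by [13, Theorem 2] for some $H_2$ level.

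Define
$$E=(sI-A+GC_2)^{-1}(GD_1-B_1),\qquad R=C_2E-D_1.$$
By the modal decomposition in [13, Theorem 3], the $H_\infty$ norm of the network from $w$ to $z$ is $\gamma(Q)=\max_{\lambda\in\Lambda}\|T_\lambda(Q)\|_\infty$, where
$$T_\lambda(Q)=C_1(sI-A_\lambda)^{-1}\big[B_1+\lambda B_2(FE+QR)\big].\tag{6}$$
Since $(sI-A)E=-GR-B_1$, this can be rewritten in two ways:
$$T_\lambda(Q)=C_1(sI-A_\lambda)^{-1}(\lambda B_2Q-G)R-C_1E,\tag{7}$$
$$T_\lambda(Q)=C_1\Phi B_1+W_\lambda\,(Q-F\Phi G)\,R,\tag{8}$$
where $\Phi=(sI-A)^{-1}$ and $W_\lambda=\lambda C_1(sI-A_\lambda)^{-1}B_2$.

Let $\gamma^{(d)}$ be the infimum of $\gamma(Q)$ over stable $Q$ of order at most $d$, and let $\gamma^{\rm opt}=\inf_d\gamma^{(d)}$. We call $d$ *sufficient* for a class of instances on $\mathcal G$ if there is a finite $K$ such that $\gamma^{(d)}\le K\gamma^{\rm opt}$ throughout the class.

**Main Problem:** Find the least sufficient order $d_{\rm all}(\mathcal G,n)$ for instances with agent order $n$, and the least sufficient order $d_{\rm lmi}(\mathcal G,n,p)$ for LMI instances with agent order $n$ and at most $p$ inputs, $1\le p\le n$.

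**Remark 1.** The observer in (3) receives the total input. Equation (19) of [13] displays only the part $Fv_i$, but the total input is needed for the error equation (22) and the closed loop (23) analyzed there. The absolute-output protocol of [13] also has the modal transfer matrices (7), so it has the same thresholds.

## IV. Order Thresholds for the Inner Loop

### A. Arbitrary First Step Case

#### 1) Upper Bound

We treat several modes at once by driving them with the same disturbance.

**Lemma 3.** Consider an instance with $p$ inputs, a subset $\Lambda_0\subseteq\Lambda$ with $k\ge1$ elements, and $\gamma>\gamma^{\rm opt}$. There is a stable $Q$ of order at most $n(k+1)-p$ such that $\|T_\lambda(Q)\|_\infty<\sqrt k\,\gamma$ for all $\lambda\in\Lambda_0$.

*Proof.* Consider the plant of order $n(k+1)$
$$\begin{aligned}\dot x_\lambda&=A_\lambda x_\lambda+\lambda B_2(F\bar e+\bar u)+B_1w,\qquad\lambda\in\Lambda_0,\\ \dot{\bar e}&=(A-GC_2)\bar e+(GD_1-B_1)w,\end{aligned}$$
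with measurement $\bar f=C_2\bar e-D_1w$ and performance output $(C_1x_\lambda)_{\lambda\in\Lambda_0}$. Under $\bar u=Q\bar f$, the closed-loop state matrix is block triangular. Hence the stabilizing controllers are exactly the stable ones.

The closed-loop transfer matrix is the column of the $T_\lambda(Q)$, $\lambda\in\Lambda_0$. Its norm lies between $\max_{\Lambda_0}\|T_\lambda(Q)\|_\infty$ and $\sqrt k$ times this maximum. Thus some controller achieves $\sqrt k\,\gamma$, and Lemma 2 applies. ∎

Taking $\Lambda_0=\Lambda$ gives the following result.

**Theorem 1.** Every instance with agent order $n$ satisfies $\gamma^{(n(m+1)-1)}\le\sqrt m\,\gamma^{\rm opt}$.

#### 2) Lower Bound

The next theorem shows that none of these states can be spared.

**Theorem 2.** Let $n$ be even and $M=n(m+1)$. On every connected graph there is a family of instances with agent order $n$ and scalar $u_i,y_i,w_i,z_i$, indexed by $\delta>0$, such that for all small $\delta$,
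$$\gamma^{(M-1)}\le K_1,\qquad\gamma^{(M-2)}\ge K_2/\delta,$$
with $K_1,K_2$ independent of $\delta$. Consequently,
$$d_{\rm all}(\mathcal G,n)=n(m+1)-1.$$

*Proof.* We first build an undamped system. Let
$$\pi_1(s)=\prod_{j=1}^{n/2}(s^2+2j-1),\qquad\pi_2(s)=\prod_{j=1}^{n/2-1}(s^2+2j),$$
$$g=\frac{\pi_1(1)}{\lambda_2\pi_2(1)}\,\pi_2,\qquad a=\pi_1-\lambda_2g,\qquad\chi_\lambda=a+\lambda g.$$
As a function of $s^2$, the ratio $\pi_1/\pi_2$ has interlacing real zeros and poles. It increases from $-\infty$ to $+\infty$ on each of the $n/2$ intervals cut out by its poles, and its largest zero is $-1$.

It follows that, for $\lambda\ge\lambda_2$, the polynomial $\chi_\lambda=\pi_1+(\lambda-\lambda_2)g$ has $n$ simple imaginary roots. The polynomial $a$ has $n$ simple roots, one of which is $1$. Since $\pi_1$ and $\pi_2$ are coprime, $g$, $a$ and the $\chi_\lambda$, $\lambda\in\Lambda$, are pairwise coprime.

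Choose a real monic polynomial $o$ of degree $n$ with simple imaginary roots, coprime to $a$ and to all these $\chi_\lambda$. Then
$$\Pi=o\prod_{\lambda\in\Lambda}\chi_\lambda$$
has $M$ simple imaginary roots and is coprime to $a$.

Take $(A,B_2)$ in companion form, so that $\Phi B_2=[1,s,\dots,s^{n-1}]^T/a$. Define $F$ and $C_1$ by $F\Phi B_2=-g/a$ and $C_1\Phi B_2=1/a$. Then $\det(sI-A_\lambda)=\chi_\lambda$ and $W_\lambda=\lambda/\chi_\lambda$.

For a vector $G$, write $F\Phi G=b/a$, and let $\varrho_\zeta$ be its residue at the root $\zeta$ of $a$. Since $A\mathbf 1=\mathbf 1$, the choice $G=\mathbf 1$ gives $F\Phi G=-g(1)/(s-1)$. The vectors $G$ with $(A,G)$ controllable are dense. We can therefore fix such a $G$, close to $\mathbf 1$, for which
$$\frac{|\varrho_1|}{|\Pi(1)|}>\sum_{\zeta\ne1}\frac{|\varrho_\zeta|}{|\Pi(\zeta)|}\,(1+|\zeta-1|)^{M}.\tag{9}$$
Choose $C_2$ by pole placement so that $\det(sI-A+GC_2)=o$. Let $B_1=0$ and $D_1=1$, which gives $R=-a/o$. The matrices $B_0,D_0$ play no role.

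The instance with index $\delta$ is obtained by replacing $A$ with $A-\delta I$. This makes $A-GC_2$ and all $A_\lambda$ Hurwitz. Write $\tilde Q(s)=Q(s-\delta)$, so that a proper $Q$ is stable exactly when $\tilde Q$ has no poles in $\operatorname{Re}s\ge\delta$. By (8),
$$\gamma(Q)=\max_{\lambda\in\Lambda}\ \sup_{\operatorname{Re}s\ge\delta}\left|\frac{\lambda\,(b-a\tilde Q)}{\chi_\lambda\,o}\right|.\tag{10}$$

Next, we prove the bound on $\gamma^{(M-1)}$. Since $a$ and $\Pi$ are coprime, there is a real polynomial $\varphi_0$ of degree at most $M-1$ such that $\Pi$ divides $b\,(s+1)^{M-1}-a\varphi_0$. For $\tilde Q=\varphi_0/(s+1)^{M-1}$, the functions in (10) are proper, have poles only at $-1$, and do not depend on $\delta$. Hence $\gamma^{(M-1)}\le K_1$.

Finally, suppose that the bound on $\gamma^{(M-2)}$ fails. Then, along a sequence $\delta\to0$, there are stable $Q_\delta$ of order at most $M-2$ with $\delta\gamma(Q_\delta)\to0$. Write $\tilde Q_\delta=\varphi_\delta/\psi_\delta$ with normalized pairs. Passing to a subsequence, these pairs converge to some $(\varphi,\psi)\ne(0,0)$ of degree at most $M-2$.

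Let $s_0$ be a root of $\Pi$, and choose $\lambda\in\Lambda$ with $(\chi_\lambda o)(s_0)=0$. Evaluating (10) at $s_0+\delta$ gives
$$|(b\psi_\delta-a\varphi_\delta)(s_0+\delta)|\le K\delta\,\gamma(Q_\delta)\to0.$$
Thus $b\psi-a\varphi$ vanishes at all roots of $\Pi$, and so
$$b\psi-a\varphi=\Pi\,\theta,\qquad\deg\theta\le n-2.\tag{11}$$
If $\psi=0$, then $\Pi$ divides $\varphi$, which forces $\varphi=0$. Hence $\psi\ne0$. By Hurwitz's theorem, $\psi$ has no roots in $\operatorname{Re}s>0$.

Every root $s_1$ of $\psi$ therefore satisfies $|1-s_1|\ge1$, and so $|\zeta-s_1|\le(1+|\zeta-1|)\,|1-s_1|$ for every $\zeta$. This gives
$$\psi(1)\ne0,\qquad|\psi(\zeta)|\le(1+|\zeta-1|)^M|\psi(1)|.\tag{12}$$
Because $\deg\theta\le\deg a-2$, the residues of $\theta/a$ sum to zero. By (11), this reads
$$\sum_{a(\zeta)=0}\frac{\varrho_\zeta\,\psi(\zeta)}{\Pi(\zeta)}=0.\tag{13}$$
By (9) and (12), the term with $\zeta=1$ is larger in modulus than all the others together. This is a contradiction. The formula for $d_{\rm all}$ now follows from Theorem 1. ∎

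**Remark 2.** The inner loop must agree with $F\Phi G$ at all $M$ resonances. This function has order $n$, but it is unstable, and every stable interpolant has order at least $M-1$. For odd $n\ge3$, appending a decoupled stable state gives $(n-1)(m+1)-1\le d_{\rm all}\le n(m+1)-1$.

One may try to avoid this bound by giving the agents different filters, or by letting them exchange residuals. The following theorem addresses both options.

**Theorem 3.** Consider the instances of Theorem 2.

i) Let $\mathcal G$ be a ring with odd $N$, and let $u_{\infty i}=Q_if_i$ with stable $Q_i$. If at least one $Q_i$ has order at most $M-2$, then the $H_\infty$ norm of the network is at least $K/\delta$ for small $\delta$, with $K$ independent of $\delta$ and the filters.

ii) Let $\mathcal G$ be any connected graph, and let $u_\infty=\sum_{j=0}^r(\mathcal L^j\otimes Q_j)f$, where the row $[Q_0,\dots,Q_r]$ is stable and of order at most $d<n(m-r-1)$. Then the infimum of the $H_\infty$ norm over such inner loops tends to infinity as $\delta\to0$.

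*Proof.* i) Let the columns of $U_\lambda\in\mathbf R^{N\times2}$ be an orthonormal eigenbasis for $\lambda$, and put $\eta_i=b-a\tilde Q_i$. From (2) and (3), $f=R\mathcal Lw$ and $v=(\mathcal L\otimes I)x+(\mathcal L\otimes E)w$. Since $B_1=0$, we also have $FE=-F\Phi GR$. In the shifted variable, this gives
$$U_\lambda^Tz=\frac{1}{\chi_\lambda o}\,U_\lambda^T\operatorname{diag}(\eta_1,\dots,\eta_N)\,\mathcal L\,w.$$
We claim that the linear map $\eta\mapsto U_\lambda^T\operatorname{diag}(\eta)\mathcal L$ is injective. If $\eta$ is in its kernel, then $\eta_i$ times the $i$-th row of $U_\lambda$ is the same vector for all $i$. That vector is zero, because $U_\lambda$ has rank two. No row of $U_\lambda$ vanishes on a ring, so $\eta=0$.

Hence each $\gamma(Q_i)$ in (10) is at most a graph-dependent constant times the norm of the network. Theorem 2 gives the result.

ii) Formula (10) holds with $\tilde Q$ replaced by $\sum_j\lambda^j\tilde Q_j=\varphi_\delta(s,\lambda)/\psi_\delta(s)$. Here the degrees are at most $d$ in $s$ and at most $r$ in $\lambda$. Suppose that the norm stays bounded along a sequence $\delta\to0$. After normalization, a subsequence has a nonzero limit $(\varphi,\psi)$ with
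$$|b\psi-a\varphi(\cdot,\lambda)|\le K|\chi_\lambda\,o\,\psi|\quad\text{on }\operatorname{Re}s\ge0,\qquad\lambda\in\Lambda.$$
If $\psi=0$, then $\varphi(\cdot,\lambda)=0$ for $m>r$ values of $\lambda$, so $\varphi=0$. Hence $\psi\ne0$, and Hurwitz's theorem gives $\psi(1)\ne0$.

At each root of $\chi_\lambda$ we have $\lambda=-a/g$. The polynomial $g^r\,[\,b\psi-a\,\varphi(s,-a/g)\,]$ therefore has $nm$ distinct roots. Its degree is at most $d+n(r+1)<nm$, so it vanishes identically. But its value at $s=1$ is $g(1)^rb(1)\psi(1)$, which is nonzero because $\varrho_1\ne0$. ∎

### B. LMI-Based First Step Case

The first steps in Theorem 2 are lightly damped. We now turn to those produced by (4) and (5).

#### 1) Upper Bound

For LMI instances, $p$ modes control all the others.

**Theorem 4.** Consider an LMI instance with agent order $n$ and $p$ inputs, and let $k=\min\{m,p\}$. Then
$$\gamma^{(n(k+1)-p)}\le K\gamma^{\rm opt},$$
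where $K$ depends only on $\mathcal G$ and $p$. If $c\ge\tau/\lambda_2$, one can take $K=1+p(1+\sqrt p)(2\kappa)^p$.

*Proof.* For $m\le p$, apply Lemma 3 with $\Lambda_0=\Lambda$. Now let $m>p$. Put
$$\lambda_*=\frac{\tau}{2c}\le\lambda_2,\qquad A_*=A+\lambda_*B_2F,\qquad H=cB_2^TP(sI-A_*)^{-1}B_2.$$
By (4), $A_*^TP+PA_*<0$. Hence $H+H^*\ge0$ on the imaginary axis. Fix a point on this axis, and let $\Delta(\lambda)=\det(I+(\lambda-\lambda_*)H)$. The eigenvalues of $H$ have nonnegative real parts. Therefore $|\Delta(\lambda)|$ is at least one and nondecreasing for $\lambda\ge\lambda_*$, while $|\Delta(\lambda)|/(\lambda-\lambda_*)^p$ is nonincreasing for $\lambda>\lambda_*$.

We have
$$W_\lambda=\lambda C_1(sI-A_*)^{-1}B_2\,\big(I+(\lambda-\lambda_*)H\big)^{-1}.$$
Thus $\Delta(\lambda)W_\lambda/\lambda$ is a polynomial in $\lambda$ of degree at most $p-1$. For distinct nodes $\mu_1,\dots,\mu_p\in\Lambda$ with Lagrange polynomials $L_j$, this gives
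$$W_\lambda=\sum_{j=1}^p\alpha_j(\lambda)W_{\mu_j},\qquad\alpha_j(\lambda)=\frac{\lambda\,\Delta(\mu_j)}{\mu_j\,\Delta(\lambda)}\,L_j(\lambda).\tag{14}$$

Let $\gamma>\gamma^{\rm opt}$, and choose a stable $Q'$ with $\gamma(Q')<\gamma$. Take $Q$ from Lemma 3 for these nodes. By (8), $T_\lambda(Q)-T_\lambda(Q')=W_\lambda(Q-Q')R$. At each node this difference has norm at most $(1+\sqrt p)\gamma$. By (14),
$$\gamma(Q)\le\Big(1+(1+\sqrt p)\sup\sum_j|\alpha_j(\lambda)|\Big)\gamma,$$
where the supremum is over $\lambda\in\Lambda$ and all frequencies.

If the nodes are the $p$ smallest elements of $\Lambda$, the monotonicity of $|\Delta|$ gives $|\alpha_j(\lambda)|\le\kappa|L_j(\lambda)|$ on $\Lambda$. This proves the first claim.

If $c\ge\tau/\lambda_2$, choose instead nodes that maximize the modulus of their Vandermonde determinant. Then $|L_j|\le1$ on $\Lambda$. For $\lambda\ge\mu_j$ we get $|\alpha_j(\lambda)|\le\kappa$. For $\lambda<\mu_j$, since $\lambda_*\le\lambda_2/2$,
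$$|\alpha_j(\lambda)|\le\Big(\frac{\mu_j-\lambda_*}{\lambda-\lambda_*}\Big)^p\le(2\kappa)^p.$$
This proves the second claim. ∎

#### 2) Lower Bound

The next theorem shows that the leading term $n(k+1)$ is necessary. Its agents are stable, and all poles of the first-step closed loop are real.

**Theorem 5.** Let $1\le p\le n$, $k=\min\{m,p\}$ and $M_k=n(k+1)-k(k+1)/2$. On every connected graph there is a family of LMI instances with agent order $n$, $k$ inputs and $c=\tau/\lambda_2$, indexed by a gain $\sigma>0$, such that for all large $\sigma$,
$$\gamma^{\rm opt}\le K_1\sigma^{-k},\qquad\gamma^{(M_k-1)}\ge K_2\,\sigma^{1-k},$$
with $K_1,K_2$ independent of $\sigma$. Consequently,
$$n(k+1)-\frac{k(k+1)}2\ \le\ d_{\rm lmi}(\mathcal G,n,p)\ \le\ n(k+1)-k.\tag{15}$$

*Proof.* We first construct the agent. Let $n_1=n-k+1$, and take
$$A=-\operatorname{diag}(1,\dots,n),\qquad B_2=\operatorname{blockdiag}\big(\mathbf 1_{n_1},\sqrt{\beta_2},\dots,\sqrt{\beta_k}\big),$$
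with $1>\beta_2>\dots>\beta_k>0$. Then $B_2^T\Phi B_2=\operatorname{diag}(\ell_1,\dots,\ell_k)$, where
$$\ell_1=\sum_{i=1}^{n_1}\frac1{s+i},\qquad\ell_j=\frac{\beta_j}{s+n_1+j-1}\quad(j\ge2).$$

For $l<j$, sign changes show that $\ell_l-\ell_j$ has a zero between any two consecutive poles of $\ell_l$, and a zero to the left of the pole of $\ell_j$. By a degree count these are all its finite zeros. There are $n_1$ of them if $l=1$, and one otherwise. All are negative, and $\ell_l-\ell_j$ has relative degree one.

A given point is a zero of $\ell_l-\ell_j$ for at most one value of $\beta_j$. Also, a common zero of $\ell_l-\ell_j$ and $\ell_{l'}-\ell_j$ is a zero of $\ell_l-\ell_{l'}$. Choosing $\beta_2,\beta_3,\dots$ in turn, we can therefore make the zeros of all the differences distinct.

Select $(n_1-1)+n$ further distinct negative numbers, avoiding these zeros, the zeros of $\ell_1$ and the eigenvalues of $A$. Let $\xi$ and $\nu$ be the monic polynomials whose roots are the first $n_1-1$ and the last $n$ of them. Let $\mathcal Z$ consist of the zeros of the differences and the roots of $\xi\nu$. Then
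$$|\mathcal Z|=(k-1)n_1+\frac{(k-1)(k-2)}2+(n_1-1)+n=M_k.$$

Choose $C_1$ so that $C_1\Phi B_2=[h_1,\dots,h_k]$, where
$$h_1=\frac{\xi}{\prod_{i=1}^{n_1}(s+i)},\qquad h_j=\ell_j\quad(j\ge2).$$
All entries of $C_1$ are nonzero. We can thus choose $B_1$ so that $C_1\Phi B_1=1/a$, where now $a=\prod_{i=1}^n(s+i)$. All entries of $B_1$ are then nonzero, so $(A,B_1)$ is controllable.

Choose $C_2$ so that $\det(sI-A+B_1C_2)=\nu$. Let $D_1=1$ and $G=tC_2^T$ with $t>0$. Then
$$R=-\frac{1+C_2\Phi B_1}{1+C_2\Phi G}=-\frac{\nu}{o},\qquad o=a\,(1+tC_2\Phi C_2^T).$$
Each point of $\mathcal Z$ is a root of $o$ for at most one $t$. Fix $t$ so that $o$ has no root in $\mathcal Z$, and let $F=-\sigma B_2^T$.

This is an LMI instance. Indeed, (4) holds for every $\tau>0$ with $P=\rho I$ and $\rho$ large, and we take $c=\sigma/\rho$ and $\tau=c\lambda_2$. Inequality (5) holds with $X=tI$, $B_0=[\varepsilon I\ \ 0]$, $D_0=[0\ \ 1]$ and $\varepsilon$ small.

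Next, we bound $\gamma^{\rm opt}$. Put $\mu=1/(\sigma\lambda)$ and $q=(Q/\sigma+B_2^T\Phi G)R$. By (8),
$$T_\lambda(Q)=\frac1a+\sum_{j=1}^k\frac{h_jq_j}{\mu+\ell_j}.\tag{16}$$
Define, independently of $\sigma$,
$$q_j^\star=\frac{(-\ell_j)^k}{a\,h_j\prod_{l\ne j}(\ell_l-\ell_j)},\qquad Q^\star=\frac{q^\star}{R}-B_2^T\Phi G.$$
The column $Q^\star$ is proper and all its poles are negative. Every point of $\mathcal Z$ is a pole of $Q^\star$. A zero of $\ell_l-\ell_j$ with $l<j$ is a pole of the $j$-th entry, and a root of $\xi\nu$ is a pole of the first entry.

A partial fraction expansion in $\mu$ turns (16) into
$$T_\lambda(\sigma Q^\star)=\frac{\mu^k}{a\prod_j(\mu+\ell_j)}.$$
On the imaginary axis $\operatorname{Re}\ell_j>0$, so $|\mu+\ell_j|\ge|\ell_j|>0$. The function $1/(a\prod_j\ell_j)$ is bounded there, because $n\ge k$. Hence $\gamma^{\rm opt}\le\gamma(\sigma Q^\star)\le K_1\sigma^{-k}$.

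Finally, suppose that the bound on $\gamma^{(M_k-1)}$ fails. Then, along a sequence $\sigma\to\infty$, there are stable $Q_\sigma$ of order at most $M_k-1$ with $\sigma^{k-1}\gamma(Q_\sigma)\to0$. Let $q_\sigma$ correspond to $Q_\sigma$. Fix a real $s>0$ and consider
$$\Theta_\sigma(\mu)=\sum_jh_j\,(q_{\sigma,j}-q_j^\star)\prod_{l\ne j}(\mu+\ell_l),$$
a polynomial in $\mu$ of degree at most $k-1$. By (16), at $\mu=1/(\sigma\lambda)$ it equals
$$\big(T_\lambda(Q_\sigma)-T_\lambda(\sigma Q^\star)\big)\prod_l(\mu+\ell_l).$$
The value of a stable function at $s$ is bounded by its $H_\infty$ norm. Therefore $\sigma^{k-1}\Theta_\sigma(1/(\sigma\lambda))\to0$ for every $\lambda\in\Lambda$.

Since $m\ge k$, we can interpolate $\Theta_\sigma$ at $k$ of these points. Their Lagrange polynomials have coefficients of size $O(\sigma^{k-1})$, so all coefficients of $\Theta_\sigma$ tend to zero. At $s>0$, the numbers $h_j$, $\ell_l-\ell_j$ and $R$ are nonzero. Evaluating $\Theta_\sigma$ at $\mu=-\ell_j$ thus gives $q_{\sigma,j}\to q_j^\star$. Hence
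$$Q_\sigma(s)/\sigma\to Q^\star(s)\qquad\text{for every }s>0.$$

Write $Q_\sigma/\sigma=\varphi_\sigma/\psi_\sigma$ with normalized pairs, and pass to a limit $(\varphi,\psi)\ne(0,0)$. Then $\varphi=\psi Q^\star$, so $\psi\ne0$. It follows that $Q^\star$ has at most $\deg\psi\le M_k-1$ poles, which contradicts $|\mathcal Z|=M_k$.

This proves the lower bound in (15). The upper bound follows from Theorem 4, since $n(\min\{m,p'\}+1)-p'\le n(k+1)-k$ for every $p'\le p$. ∎

**Remark 3.** The two bounds in (15) coincide at $2n-1$ when $k=1$. They always differ by less than a factor of two, and their ratio tends to one as $n/k\to\infty$. For $p=n\le m$, at least $n(n+1)/2$ states are needed. Since $M_k>n$ whenever $n\ge2$, no improvement of the LMIs in [13, Theorem 4] that keeps the order $n$ can have bounded conservatism.

### C. Retuning the First Step

The lower bounds depend on the first step being fixed. The following high-gain argument, in the spirit of [3], makes this precise.

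**Theorem 6.** Consider any instance and any $\gamma>\gamma^{\rm opt}$. Let $P>0$ and $\tau>0$ satisfy (4). If $F$ is replaced by $-cB_2^TP$ with $c$ sufficiently large, then some stable $Q$ of order at most $2n$ gives $\gamma(Q)<\gamma$.

*Proof.* Take an inner loop that achieves $\gamma$ in the given instance. Any one of its modes is a single agent under a stabilizing controller that achieves $\gamma$. By Lemma 2, the single agent has such a controller of order at most $n$. Let $T_c$ be its closed-loop transfer matrix.

Attach to this loop the observer $\dot{\hat x}=A\hat x+B_2u-G\bar f$, where $\bar f=C_2\hat x-y=Rw$. Since $y=C_2\hat x-\bar f$, the maps $V:\bar f\mapsto\hat x$ and $U:\bar f\mapsto u$ are stable and of order at most $2n$. They satisfy
$$(sI-A)V=B_2U-G,\qquad T_c=C_1(VR-E).$$
With the new $F$ and $Q=-FV$, formula (7) gives
$$T_\lambda(Q)=T_c-C_1(sI-A_\lambda)^{-1}B_2\,UR.$$
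By (4),
$$A_\lambda^TP+PA_\lambda+(2c\lambda-\tau)PB_2B_2^TP+C_1^TC_1<0.$$
For $2c\lambda>\tau$, the bounded real lemma shows that $A_\lambda$ is Hurwitz and $\|C_1(sI-A_\lambda)^{-1}B_2\|_\infty\le(2c\lambda-\tau)^{-1/2}$. Hence $\gamma(Q)\to\|T_c\|_\infty<\gamma$ as $c\to\infty$. ∎

**Remark 4.** Suitable $P$ and $\tau$ exist because $(A,B_2)$ is stabilizable. The required $c$ depends on the $H_\infty$ target, so the first step is no longer independent of the second. The gain of $Q$ also grows with $c$.

## V. Illustrative Example

In this section we work out Theorem 2 in closed form for linearized inverted pendulums. Let
$$A=\begin{bmatrix}-\delta&1\\1&-\delta\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix},\quad C_1=[1\ \ 0],\quad C_2=[1\ \ -\tfrac12],$$
with $B_1=0$, $D_1=1$, $F=[-2/\lambda_2\ \ 0]$ and $G=[1\ \ 2]^T$. In the notation of that theorem,
$$a=s^2-1,\quad\chi_\lambda=s^2+\frac{2\lambda}{\lambda_2}-1,\quad o=s^2+\frac12,\quad b=-\frac{2(s+2)}{\lambda_2}.$$

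Here (13) can be excluded without (9). The polynomial $\Pi$ is even, and $|\varrho_1|=3|\varrho_{-1}|$. Also $|\psi(-1)|\le|\psi(1)|$ whenever $\psi$ has no roots in $\operatorname{Re}s>0$. So the conclusion of Theorem 2 holds for these agents on every connected graph. On a path of $N$ pendulums, keeping the $H_\infty$ norm bounded as $\delta\to0$ takes exactly $2N-1$ states in the inner loop of each agent.

For the path with $N=3$, we have $\Lambda=\{1,3\}$ and $\Pi=(s^2+\frac12)(s^2+1)(s^2+5)$. Take $Q(s)=\tilde Q(s+\delta)$, where
$$\tilde Q=\frac{\frac{16}3\Pi-2(s+2)(s+1)^4}{(s^2-1)(s+1)^4}.$$
The factor $s-1$ cancels, so $Q$ is stable and of order five. The two functions in (10) are
$$-\frac{16(s^2+5)}{3(s+1)^4}\qquad\text{and}\qquad-\frac{16(s^2+1)}{(s+1)^4}.$$
Thus $\gamma(Q)\le80/3$ for every $\delta>0$. By contrast, for small $\delta$, every inner loop of order at most four has $\gamma(Q)\ge K/\delta$. This includes the second-order loops of [13].

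## VI. Conclusions

We have studied the worst-case order that a linear time-invariant inner loop needs to recover robustness within a finite factor after a fixed first step. For arbitrary stabilizing first steps and even agent order, it is exactly $n(m+1)-1$. For LMI-based first steps, it is $n(k+1)-O(k^2)$ with $k=\min\{m,p\}$. Retuning the first step reduces the requirement to at most $2n$.

Three questions are left open: the exact value of $d_{\rm all}$ for odd $n$, the additive gap $k(k-1)/2$ in (15), and whether the factor in Theorem 4 can be made independent of the graph.
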